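# When Must the Privacy Budget Be Split? Minimax Bounds for Releasing Many Posterior Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PRECISE procedure of Zhou and Liu calibrates noise to the global sensitivity of a Bayesian posterior and divides the privacy budget among the $p$ parameters. We determine how far this division can be improved. We consider releasing $p$ bounded posterior expectations in i.i.d. models where one record moves the posterior by at most $\gamma$. Error is measured per coordinate, in the worst case over datasets, models and sample sizes, with privacy parameters at most 1.

If $\gamma$ is measured in total variation, budget splitting is optimal. If it is measured in Hellinger distance, the optimal error under $\varepsilon$-differential privacy drops from $\Theta(p\gamma/\varepsilon)$ to $\Theta(\sqrt p\,\gamma/\varepsilon)$, with all rates truncated at 1. For mechanisms that see only the posterior, we obtain matching bounds under pure, Gaussian and $(\varepsilon,\delta)$-differential privacy, for all $\delta\le\varepsilon/(10p)$. Under $\mu$-Gaussian privacy their optimal error is $\Theta(\gamma/\mu+p\gamma^2/\mu^2)$. Its first term is free of the dimension, and a noisy average of posterior draws attains it. The bounds extend to marginal quantiles on a sufficiently fine grid, up to logarithmic factors in the grid size.

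**keywords**: Bayesian, differential privacy, global sensitivity, Hellinger distance, lower bound, posterior quantile.

## 1 Introduction

### 1.1 Background

A Bayesian analysis usually reports many marginal summaries, such as a credible interval for each regression coefficient. Zhou and Liu (2025) propose to release such intervals with differential privacy (DP) by adding noise to a histogram of posterior draws.

Two of their choices prompt this paper. Their Definition 4 measures the sensitivity of the posterior in total variation, which they prefer to Hellinger distance for convenience. Their Section 3.4.4 handles $p$ parameters by composition, and they leave high dimensions to future work. We show that the first choice determines whether the second can be improved.

### 1.2 Related work

Earlier guarantees for private posterior summaries fall into three groups.

The first shows that a posterior draw is private by itself. This holds for bounded log-likelihood ratios (Wang et al., 2015; Dimitrakakis et al., 2017), for Lipschitz perturbations of strongly log-concave laws (Gopi et al., 2022), and under exponential moment conditions (Zhou and Liu, 2026). When one draw has Gaussian DP (GDP), composing draws already gives dimension-free error under GDP. A Hellinger bound is weaker: it does not even make neighboring posteriors mutually absolutely continuous.

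The second group treats particular models. Chen et al. (2026) release high-dimensional posterior means for Gaussian mean estimation and linear regression.

The third works with distances between distributions. Barthe et al. (2016) use Hellinger distance as a score in the exponential mechanism. Karwa and Vadhan (2017) bound the effect on a private algorithm of changing its sampling distribution in total variation. Canonne et al. (2019) determine the sample complexity of private simple testing at constant error.

We know of no earlier minimax result for releasing many summaries from Hellinger sensitivity alone. Our methods borrow from the inverse sensitivity mechanism (Asi and Duchi, 2020), from volume and width arguments for linear queries (Hardt and Talwar, 2010; Błasiok et al., 2019), and from fingerprinting (Bun et al., 2014, 2017; Steinke and Ullman, 2016).

### 1.3 Our work and contributions

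- We find the minimax error under total variation sensitivity, and under Hellinger sensitivity for mechanisms that see only the posterior. Both results cover three privacy notions (Theorem 2).
- We show that a 1-DP algorithm run on $m$ draws from a posterior of Hellinger sensitivity $\gamma$ is $8\gamma\sqrt m$-GDP in the data (Theorem 3).
- We find the minimax error under Hellinger sensitivity and pure DP for unrestricted mechanisms. It improves on budget splitting by $\sqrt p$. The proof rests on a width bound for nonlinear statistics (Theorem 4) and a stability property of product likelihoods (Theorem 5).

For unrestricted mechanisms under Hellinger sensitivity, our $(\varepsilon,\delta)$-DP and GDP bounds match only for small $\gamma$. Section 3.1 states the gap.

## 2 Preliminaries

Let $d(\mathbf x,\mathbf x')$ count the positions at which two datasets differ. They are neighbors if $d=1$. The symbols $\lesssim$, $\gtrsim$ and $C$ involve only absolute constants, and $\|\cdot\|$ is the Euclidean norm. We write $\Phi$ and $\phi$ for the standard normal CDF and density.

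**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbors and all events $S$,
$$\Pr(\mathcal M(\mathbf x)\in S)\le e^\varepsilon\Pr(\mathcal M(\mathbf x')\in S)+\delta .$$
It is $\varepsilon$-DP if $\delta=0$. It is $\mu$-GDP (Dong et al., 2022) if the right side can be replaced by $\Phi\big(\Phi^{-1}(\Pr(\mathcal M(\mathbf x')\in S))+\mu\big)$.

We use the Laplace, Gaussian and exponential mechanisms and composition in their standard forms (Dwork and Roth, 2014; Dong et al., 2022). Appendix A.1 verifies the following routine facts.

**Lemma 1.** (a) For $\varepsilon\le1\le\ell$, $\varepsilon/(2\sqrt\ell)$-GDP implies $(\varepsilon,\varepsilon e^{-\ell}/8)$-DP.

(b) Let $u,u'$ be the probabilities of an event at inputs joined by $k$ neighbor steps. Then $u\le e^{k\varepsilon}(u'+\delta/\varepsilon)$ under $(\varepsilon,\delta)$-DP, and $u\le e^{k^2\mu^2/2}\sqrt{u'}$ under $\mu$-GDP.

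We identify laws with their densities and put
$$\mathrm{TV}(P,Q)=\tfrac12\int|P-Q|,\qquad H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2 .$$
Thus $H^2/2\le\mathrm{TV}\le H$.

## 3 Private Release of Many Posterior Summaries

A *model* consists of a prior on $\Theta$, a likelihood $f(\cdot\mid\theta)$ for $n$ i.i.d. records, and a function $z:\Theta\to[-1,1]^p$. Every dataset is assumed to have finite, positive marginal likelihood. Write $P_{\mathbf x}$ for the posterior. The target is
$$y(\mathbf x)=\mathbb E_{P_{\mathbf x}}z(\theta).$$
For example, $z_j=\mathbb 1\{\theta^{(j)}\le t_j\}$ gives $p$ values of the marginal posterior CDFs. The *error* of $\mathcal M$ is
$$\sup_{\mathbf x}\big(p^{-1}\,\mathbb E\|\mathcal M(\mathbf x)-y(\mathbf x)\|^2\big)^{1/2}.$$

**Definition 2 (Global sensitivity).** The TV sensitivity and the Hellinger sensitivity of a model are the suprema over neighbors of $\mathrm{TV}(P_{\mathbf x},P_{\mathbf x'})$ and $H(P_{\mathbf x},P_{\mathbf x'})$.

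Both refer to the joint posterior. Zhou and Liu (2025) also write their sensitivity as a supremum of density differences. That is a different quantity, and we use neither it nor the noise calibration derived from it.

**Definition 3 (Minimax errors).** Fix $p$, $\gamma$ and a privacy guarantee.

- $R_{\rm TV}$ is the supremum, over models with TV sensitivity at most $\gamma$, of the least error of a private mechanism.
- $R_H$ is the same quantity for Hellinger sensitivity.
- A *model-agnostic* mechanism is a single randomized map applied to the posterior law of $z(\theta)$. It must be private in every model with Hellinger sensitivity at most $\gamma$. We write $R_H^{\rm ag}$ for the least worst-case error of such a map over those models.

Clearly $R_H\le R_H^{\rm ag}$.

### 3.1 Overview of the minimax rates

**Theorem 2.** Let $\gamma,\varepsilon,\mu\in(0,1]$ and $0\le\delta\le\varepsilon/(10p)$. Put $\ell=\min\{p,\lfloor\log(\varepsilon/\delta)\rfloor\}$, with $\ell=p$ if $\delta=0$. Up to absolute constants, the minimax errors are as follows, with each entry truncated at 1.

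| | $\varepsilon$-DP | $(\varepsilon,\delta)$-DP | $\mu$-GDP |
|---|---|---|---|
| $R_{\rm TV}$ | $\dfrac{p\gamma}{\varepsilon}$ | $\dfrac{\sqrt{p\ell}\,\gamma}{\varepsilon}$ | $\dfrac{\sqrt p\,\gamma}{\mu}$ |
| $R_H^{\rm ag}$ | $\dfrac{\sqrt p\,\gamma}{\varepsilon}+\dfrac{p^2\gamma^2}{\varepsilon^2}$ | $\dfrac{\sqrt\ell\,\gamma}{\varepsilon}+\dfrac{\sqrt p\,\ell^{3/2}\gamma^2}{\varepsilon^2}$ | $\dfrac\gamma\mu+\dfrac{p\gamma^2}{\mu^2}$ |
| $R_H$ | $\dfrac{\sqrt p\,\gamma}{\varepsilon}$ | $\gtrsim\dfrac{\sqrt\ell\,(\gamma+\sqrt p\,\gamma^2)}{\varepsilon}$ | $\gtrsim\dfrac{\gamma+\sqrt p\,\gamma^2}{\mu}$ |

Seven entries are matching upper and lower bounds. The two marked $\gtrsim$ are lower bounds, and the entries above them are upper bounds. These pairs agree when $\gamma\le\varepsilon/(\sqrt p\,\ell)$ and when $\gamma\le\mu/p$, respectively. The $(\varepsilon,\delta)$ pair always agrees within a factor $O(\ell/\varepsilon)$.

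The first row is the error of budget splitting. For small $\gamma$, the other rows improve on it by $\sqrt p$ in every column.

The table also shows how stable a posterior must be to allow small error. Fix $\varepsilon$ and $\mu$, and use Hellinger sensitivity.

- Under pure DP, a model-agnostic mechanism needs $\gamma\ll1/p$. A mechanism that knows the model needs only $\gamma\ll p^{-1/2}$.
- Under GDP, a model-agnostic mechanism needs $\gamma\ll p^{-1/2}$.
- For $\delta$ inverse polynomial in $p$, the threshold is $p^{-1/4}$ up to logarithms, whether or not the model is known.

Appendix A.6 derives Theorem 2 from the results of the next three subsections.

### 3.2 Noisy posterior draws

**Algorithm 1.**

1. For $\mu$-GDP, set $m=\lfloor\mu^2/(64\gamma^2)\rfloor$. For $(\varepsilon,\delta)$-DP with $\ell<p$, set $m=\lfloor\varepsilon^2/(144\,\ell\gamma^2)\rfloor$. If $m=0$, return 0.
2. Draw $\theta_1,\dots,\theta_m$ independently from $P_{\mathbf x}$.
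3. Return $m^{-1}\big(\sum_iz(\theta_i)+\mathbf e\big)$. The coordinates of $\mathbf e$ are independent, Laplace with scale $2p$ in the first case and $\mathcal N(0,16p\ell)$ in the second.

When $z$ lists bin indicators, this is a noisy posterior histogram of the kind used in PRECISE, with a different calibration. The noise protects each draw at privacy level 1. The number of draws then sets the privacy level for the data.

**Theorem 3 (From Hellinger sensitivity to privacy).** Suppose a model has Hellinger sensitivity at most $\gamma$. Apply an algorithm $\mathcal A$ to $m$ independent posterior draws.

(a) If $\mathcal A$ is 1-DP in the draws, the output is $8\gamma\sqrt m$-GDP in the data.

(b) If $\mathcal A$ is $(1,\delta_0)$-DP in the draws, with $\delta_0>0$, the output is $(\varepsilon',(e^{\varepsilon'}-1)\delta_0)$-DP in the data, where $\varepsilon'=6\gamma\sqrt{m\log(1+1/\delta_0)}$.

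The proof is in Appendix A.2. Conditioning on an output event of probability $u$ changes the draws by at most $\log(1/u)$ in relative entropy. Privacy of $\mathcal A$ converts this to a $\chi^2$ bound, which controls the derivative of $u$ along a path between the two posteriors.

### 3.3 Pure DP from local Gaussian width

Let $(\mathcal D,d)$ be a space with an integer-valued metric, and let $y:\mathcal D\to[-1,1]^p$. Define
$$K_k(\mathbf x)=\{y(\mathbf x')-y(\mathbf x):d(\mathbf x,\mathbf x')\le k\},\qquad W(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle,$$
where $g\sim\mathcal N(0,I_p)$.

**Algorithm 2.** Given $b>0$, return $v\in\mathbb R^p$ with density proportional to
$$\psi_{\mathbf x}(v)=\sup_{\mathbf x'}\exp\big(-\tfrac\varepsilon2d(\mathbf x,\mathbf x')-\|v-y(\mathbf x')\|/b\big).$$

**Theorem 4.** Suppose $W(K_k(\mathbf x))\le\alpha k+\beta k^2$ for all $\mathbf x$ and $k$, where $\alpha>0$ and $\beta\ge0$. With
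$$b=p^{-1/2}\big(16\alpha/\varepsilon+1536\,p\beta/\varepsilon^2\big),$$
Algorithm 2 is $\varepsilon$-DP and has error $\lesssim\alpha/\varepsilon+p\beta/\varepsilon^2$.

The proof, in Appendix A.3, uses Urysohn's inequality. Algorithm 2 is a smoothed inverse sensitivity mechanism. The usual analysis of such mechanisms uses the radius of $K_k$ at $k\approx p/\varepsilon$ (Asi et al., 2023). Here that analysis would not improve on budget splitting.

The triangle inequality gives $H(P_{\mathbf x},P_{\mathbf x'})\le k\gamma$ at distance $k$. This bound permits mass of order $k^2\gamma^2$ to appear outside the support of $P_{\mathbf x}$, which produces the second terms in $R_H^{\rm ag}$. Within one model, the product form of the likelihood reduces that mass by a factor $k$.

**Theorem 5 (Group stability of posteriors).** Suppose a model has Hellinger sensitivity at most $\gamma\le1/6$. If $d(\mathbf x,\mathbf x')\le k$, there is a law $\nu$ with
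$$\mathrm{TV}(\nu,P_{\mathbf x'})\le18k\gamma^2,\qquad\mathrm{KL}(\nu\,\|\,P_{\mathbf x})\le Ck^2\gamma^2 .$$
Consequently, $W(K_k(\mathbf x))\lesssim k(\sqrt p\,\gamma+p\gamma^2)$.

The proof is in Appendix A.4. The theorem holds for every $k$, including $k\gg1/\gamma$, where the triangle inequality gives no information.

### 3.4 Lower bounds

Apart from a two-point bound, our lower bounds all use the following combination of packing and fingerprinting. It is proved in Appendix A.5.

**Lemma 6.** Let $D\ge16$, $1\le L\le D$ and $N=\lceil\sqrt{D/L}/60\rceil$. For each $\zeta=(\zeta_1,\dots,\zeta_N)\in(\{\pm1\}^D)^N$, let $Y,Y^{(1)},\dots,Y^{(N)}$ be random vectors in $\mathbb R^D$. Suppose the law of $Y^{(i)}$ does not depend on $\zeta_i$, and that for all $\zeta$, $i$ and $S$,
$$\Pr(Y\in S)\le e^{L/8}\sqrt{\Pr(Y^{(i)}\in S)}+D^{-1/2}.\tag{1}$$
Then $\max_\zeta\mathbb E\|Y-\bar\zeta\|^2\ge D/36$, where $\bar\zeta=N^{-1}\sum_i\zeta_i$.

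To apply the lemma, we build i.i.d. models whose posteriors encode $\bar\zeta$. Their sensitivity must be small on every dataset, including datasets that repeat one record many times. Appendix A.6 gives three constructions.

### 3.5 Marginal posterior quantiles

Divide the range of each of $p$ real parameters into $B\ge2$ bins. Let $F_j(t)$ be the posterior probability of the first $t$ bins for parameter $j$. The *rank error* of bin $t$ at level $q$ is the distance from $q$ to $[F_j(t-1),F_j(t)]$. We take its root mean square over $j$ and the mechanism.

**Corollary 7.** Under the conditions of Theorem 2, fix $q\in(0,1)$.

(a) Each upper bound in Theorem 2 holds for rank error after multiplication by a power of $\log B$. In particular, Hellinger sensitivity $\gamma$ allows rank error $\lesssim\sqrt p\,\gamma(\log B)^{3/2}/\varepsilon$ under $\varepsilon$-DP.

(b) Under GDP, and under $(\varepsilon,\delta)$-DP with $\ell<p$, only the second term of $R_H^{\rm ag}$ needs an extra factor, which is $\log B$.

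(c) If $R$ is any of the three minimax errors, the corresponding minimax rank error is at least $\frac12\min(q,1-q)\,(R-1/B)$.

The proof is in Appendix A.7. Using two levels $q$, each with half the budget, gives $p$ pointwise credible intervals.

## 4 An Example

Consider logistic regression with covariates of norm at most $r$ and prior $\mathcal N(0,\sigma^2I_p)$. Let $P,Q$ be neighboring posteriors. The function $\log(Q/P)$ is $2r$-Lipschitz. By strong log-concavity, $P$ satisfies the Poincaré inequality $\mathrm{Var}_Ph\le\sigma^2\mathbb E_P\|\nabla h\|^2$. Therefore
$$H^2(P,Q)\le2\,\mathrm{Var}_P\sqrt{Q/P}\le2\sigma^2r^2 .$$
The likelihood ratio is unbounded, so a posterior draw is not $\varepsilon$-DP for any $\varepsilon$. Splitting an $\varepsilon$-DP budget with this sensitivity bound gives rank error of order $p\sigma r/\varepsilon$. Corollary 7 gives $\sqrt p\,\sigma r/\varepsilon$. Both rates omit logarithms of $B$.

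## 5 Discussion

For nearby Gaussian posteriors with equal covariance, total variation and Hellinger distance have the same order. As guarantees about a general model, however, they differ by a factor $\sqrt p$ in attainable error when $\gamma$ is small.

Our bounds are worst case over datasets and assume a known global bound $\gamma$. Algorithm 1 needs exact posterior draws, and we claim no efficient implementation of Algorithm 2. The lower bounds for $R_{\rm TV}$, and the $\gamma^2$ terms in those for $R_H$, use $n$ exponential in $p$. The bound $\sqrt p\,\gamma/\varepsilon$ needs only $n=O(p/\varepsilon)$.

Two questions remain. One is the exact order of the two marked entries in Theorem 2. The other is whether restricting $n$ to be polynomial in $p$ helps a mechanism that knows the model.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) A $\rho$-GDP mechanism is $(\varepsilon,\delta)$-DP with $\delta=\mathbb E(1-e^{\varepsilon-V})_+$, where $V\sim\mathcal N(\rho^2/2,\rho^2)$ (Dong et al., 2022). Take $\rho=\varepsilon/(2\sqrt\ell)$ and $t=\varepsilon/\rho-\rho/2$. Then $t\ge\frac74\sqrt\ell$, so $t^2/2\ge\ell+\frac12$. Hence
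$$\delta\le\mathbb E(V-\varepsilon)_+\le\rho\,\phi(t)\le\varepsilon e^{-\ell}/8 .$$

(b) Under DP, each step multiplies $u+\delta/(e^\varepsilon-1)$ by at most $e^\varepsilon$. Under GDP, $u\le\Phi(\Phi^{-1}(u')+k\mu)$. Cauchy–Schwarz bounds this by $e^{k^2\mu^2/2}\sqrt{u'}$, since the Gaussian likelihood ratio has second moment $e^{k^2\mu^2}$. ∎

### A.2 Proof of Theorem 3

Let $P,Q$ be neighboring posteriors. For $0<t<1$, put $P_t=(1-t)P+tQ$ and $s_t=(Q-P)/P_t$. Cauchy–Schwarz gives $(\sqrt P+\sqrt Q)^2\le P_t/(t(1-t))$. With norms taken in $L^2(P_t)$, it follows that
$$\|s_t\|\le\frac\gamma{\sqrt{t(1-t)}},\qquad\int_0^1\|s_t\|\,dt\le\pi\gamma.\tag{2}$$

Let $F:\Theta^m\to(0,1]$ change by a factor of at most $e$ when one argument changes. The function $u(t)=\int F\,dP_t^m$ is a polynomial. Let $\nu=FP_t^m/u$, and let $r_i$ be the density of its $i$th marginal $\nu_i$ relative to $P_t$. Then $r_i\le e$. Since $s_t$ has mean zero,
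$$u'=u\sum_i\mathbb E_{P_t}[(r_i-1)s_t].$$

The ratio
$$\frac{r\log r-r+1}{(r-1)^2}=\int_0^1\frac{1-a}{1+a(r-1)}\,da$$
decreases in $r$ and equals $(e-1)^{-2}$ at $r=e$. Thus $\|r_i-1\|^2\le(e-1)^2\,\mathrm{KL}(\nu_i\|P_t)$. Because $P_t^m$ is a product measure and $F\le1$,
$$\sum_i\mathrm{KL}(\nu_i\|P_t)\le\mathrm{KL}(\nu\|P_t^m)\le\log(1/u).$$
Two applications of Cauchy–Schwarz give
$$|u'|\le(e-1)\,\|s_t\|\,u\sqrt{m\log(1/u)}.\tag{3}$$

(a) Take $F=\Pr(\mathcal A(\cdot)\in S)$. If $F$ or $1-F$ vanishes anywhere, it vanishes everywhere and there is nothing to prove. Otherwise (3) applies to both.

Write $v=\min(u,1-u)=\Phi(-s)$ with $s\ge0$. The normal hazard $\kappa(s)=\phi(s)/\Phi(-s)$ is increasing and is at least $\max(s,\sqrt{2/\pi})$. Therefore
$$\log(1/v)=\log2+\int_0^s\kappa\le\big(1+\tfrac\pi2\log2\big)\kappa(s)^2 .$$
This gives $v\sqrt{\log(1/v)}\le1.45\,\phi(\Phi^{-1}(u))$. By (2) and (3),
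$$|\Phi^{-1}(u(1))-\Phi^{-1}(u(0))|\le1.45(e-1)\pi\gamma\sqrt m\le8\gamma\sqrt m .$$

(b) Take $F=(\Pr(\mathcal A(\cdot)\in S)+\delta_0)/(1+\delta_0)$. It changes by a factor of at most $e$ per argument, and $\log(1/u)\le\log(1+1/\delta_0)$. Since $(e-1)\pi<6$, (2) and (3) give $u(0)\le e^{\varepsilon'}u(1)$. Rearranging proves the claim. ∎

### A.3 Proof of Theorem 4

For neighbors, $\psi_{\mathbf x}$ and $\psi_{\mathbf x'}$ are within a factor $e^{\varepsilon/2}$, and so are their integrals. This proves privacy.

For accuracy, translate so that $y(\mathbf x)=0$, and let $\mathbb B$ be the unit ball. Taking $\mathbf x'=\mathbf x$ shows that
$$\int\psi_{\mathbf x}\ge Z_0:=\mathrm{vol}(\mathbb B)\,b^p\,p!\,.$$
For $j\ge1$, let $C_j$ be the closed convex hull of $K_{\lfloor2j/\varepsilon\rfloor}(\mathbf x)$, and put $t_j(v)=\mathrm{dist}(v,C_j)/b$. Grouping the points $\mathbf x'$ by $j-1\le\varepsilon d(\mathbf x,\mathbf x')/2<j$ gives
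$$\psi_{\mathbf x}(v)\le\sum_{j\ge1}e^{1-j}e^{-t_j(v)}.\tag{4}$$

Put $a_j=W(C_j)/(b\,\mathbb E\|g\|)$. Since $\mathbb E\|g\|\ge\sqrt p/2$ and $p+2\le3p$, the choice of $b$ gives
$$a_j\le\frac j4+\frac{j^2}{64(p+2)} .$$
Let $E_J(a)=\sum_{i\le J}a^i/i!$. Using $i!\le J^i$ for $i\le J$, we have, for $a,a'\ge0$,
$$E_J(a+a')\le e^aE_J(a')\le e^a\sum_i\frac{(Ja')^i}{(i!)^2}\le e^{a+2\sqrt{Ja'}} .$$
Hence $E_{p+2}(a_j)\le e^{j/2}$.

Urysohn's inequality (Pisier, 1989) states that $\mathrm{vol}(K)\le\mathrm{vol}(\mathbb B)\,(W(K)/\mathbb E\|g\|)^p$ for compact convex $K$. It gives
$$\mathrm{vol}(C_j+rb\mathbb B)\le\mathrm{vol}(\mathbb B)\,b^p(a_j+r)^p .$$
For $s\in\{0,2\}$ we have $t^se^{-t}\le\int_t^\infty r^se^{-r}dr$. By Fubini's theorem,
$$\int t_j^se^{-t_j}\,dv\le\mathrm{vol}(\mathbb B)\,b^p\int_0^\infty(a_j+r)^{p+s}e^{-r}dr=Z_0\frac{(p+s)!}{p!}E_{p+s}(a_j).\tag{5}$$

Since $0\in C_j$, every $v\in C_j$ satisfies $\|v\|/\sqrt{2\pi}=\mathbb E\langle g,v\rangle_+\le W(C_j)$. So $C_j$ has radius at most $2\sqrt p\,j^2b$, and $\|v\|^2\le8pj^4b^2+2b^2t_j(v)^2$ for all $v\in\mathbb R^p$. Combining this with (4) and (5),
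$$\mathbb E\|\mathcal M(\mathbf x)\|^2\le b^2\sum_{j\ge1}e^{1-j/2}\big(8pj^4+2(p+1)(p+2)\big)\lesssim p^2b^2 .$$
The error is therefore $\lesssim\sqrt p\,b$. ∎

### A.4 Proof of Theorem 5

We may assume that the datasets differ exactly in positions $[k]=\{1,\dots,k\}$. For $S\subseteq[k]$, take the dataset that uses $x_i'$ for $i\in S$ and $x_i$ elsewhere. Let $P_S$ be its posterior and $Z_S$ its marginal likelihood. Put $P=P_\emptyset$, $Q=P_{[k]}$, $r=k\gamma$, and
$$\lambda_i(\theta)=\log\frac{f(x_i'\mid\theta)}{f(x_i\mid\theta)},\qquad c_{i,S}=\log\frac{Z_S}{Z_{S\setminus\{i\}}}\quad(i\in S).$$
Infinite values of $\lambda_i$ are allowed. We set $\lambda_i=0$ where both likelihoods vanish.

*Step 1: concentration.* Under $P_S$, almost surely, $P_{S\setminus\{i\}}/P_S=e^{-(\lambda_i-c_{i,S})}$. Since $|1-e^{-t/2}|\ge\min(|t|,1)/3$, the sensitivity bound gives
$$\mathbb E_{P_S}\min\{(\lambda_i-c_{i,S})^2,1\}\le9\gamma^2.\tag{6}$$
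As $\gamma\le1/6$, the event $\{|\lambda_i-c_{i,S}|\le6\gamma\}$ has $P_S$-probability at least $3/4$.

*Step 2: the centers move slowly.* Suppose $i\in S\subseteq T$ and $|T\setminus S|\le\lceil1/(4\gamma)\rceil$. Then $\mathrm{TV}(P_S,P_T)\le1/4+\gamma<1/2$. The events of Step 1 for $S$ and $T$ must therefore intersect, so $|c_{i,S}-c_{i,T}|\le12\gamma$. Chaining from $[i]$ to $[k]$ gives
$$|c_{i,[i]}-c_{i,[k]}|\le12\gamma(1+4r).\tag{7}$$

*Step 3: removing a small set.* Let
$$E=\{Q>0\}\cap\bigcap_i\{|\lambda_i-c_{i,[k]}|\le1\}.$$
By (6), $\tau:=Q(E^c)\le9k\gamma^2$. If $9k\gamma^2>1/2$, the choice $\nu=P$ has the required properties. Otherwise take $\nu=Q(\cdot\mid E)$, so that $\mathrm{TV}(\nu,Q)=\tau\le1/2$.

On $E$ we have $G:=\log(Q/P)=\sum_i(\lambda_i-c_{i,[i]})$. Minkowski's inequality, (6) and (7) give
$$\|G\,\mathbb 1_E\|_{L^2(Q)}\le s:=15r+48r^2 .$$
The function $t-1+e^{-t}$ is at most $\min(t,t^2)$ for $t\ge0$ and at most $2(e^{-t/2}-1)^2$ for $t\le0$. Hence
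$$\int_E(G-1+e^{-G})\,dQ\le\min(s,s^2)+2H^2(P,Q)\lesssim r^2 .$$
Also,
$$\int_E(1-e^{-G})\,dQ\le P(E^c)\le\big(\sqrt\tau+H(P,Q)\big)^2\le16r^2 .$$
Adding these bounds and using $\tau\le9r^2$,
$$\mathrm{KL}(\nu\|P)=\frac1{1-\tau}\int_EG\,dQ-\log(1-\tau)\lesssim r^2 .$$

*Step 4: the width.* Put $h=\langle g,z\rangle$. The entropy inequality states that $t\,\mathbb E_\nu h\le\mathrm{KL}(\nu\|P)+\log\mathbb E_Pe^{th}$. So for $t>0$ and every $\mathbf x'$ within distance $k$ of $\mathbf x$,
$$\langle g,y(\mathbf x')-y(\mathbf x)\rangle\le36k\gamma^2\|g\|_1+\frac{Cr^2+\log\mathbb E_Pe^{th}}t-\mathbb E_Ph .$$
The right side does not depend on $\mathbf x'$. Averaging over $g$ removes its last term, and Jensen's inequality gives $\mathbb E_g\log\mathbb E_Pe^{th}\le t^2p/2$. Taking $t=r/\sqrt p$ completes the proof. ∎

### A.5 Proof of Lemma 6

*Case $N=1$.* Draw $\zeta_1$ uniformly. If $\|v-\zeta_1\|\le\sqrt D/2$, then $v\neq0$ and $\langle v/\|v\|,\zeta_1\rangle\ge\sqrt{3D}/2$. For $v=Y^{(1)}$, Hoeffding's inequality bounds the probability of this by $e^{-3D/8}$. Averaging (1) and applying Jensen's inequality,
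$$\Pr\big(\|Y-\zeta_1\|\le\sqrt D/2\big)\le e^{-D/16}+\tfrac14<\tfrac23 .$$
Hence $\mathbb E\|Y-\zeta_1\|^2\ge D/12$.

*Case $N\ge2$.* Here $N<\sqrt{D/L}/30$. Project all outputs onto $[-1,1]^D$. This preserves (1) and does not increase the error.

Draw $\xi$ uniformly from $[-1,1]^D$. Given $\xi$, draw all entries of $\zeta$ independently, with $\mathbb E[\zeta_i\mid\xi]=\xi$. Beta–binomial conjugacy gives $\mathbb E[\xi\mid\zeta]=N\bar\zeta/(N+2)$.

Suppose $\mathbb E\|Y-\bar\zeta\|^2<D/36$. Since $\mathbb E\|\bar\zeta\|^2\ge D/3$ and $\|\bar\zeta\|\le\sqrt D$,
$$\sum_i\mathbb E\langle Y,\zeta_i-\xi\rangle=\frac{2N}{N+2}\,\mathbb E\langle Y,\bar\zeta\rangle\ge\frac D3-\frac D6=\frac D6.\tag{8}$$

Given $\xi$, the vector $Y^{(i)}$ is independent of $\zeta_i$. Hoeffding's inequality gives $\Pr(\langle Y^{(i)},\zeta_i-\xi\rangle>s)\le e^{-s^2/(2D)}$ for $s\ge0$. By (1) and Jensen's inequality,
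$$\Pr(\langle Y,\zeta_i-\xi\rangle>s)\le\min\{1,e^{L/8-s^2/(4D)}\}+D^{-1/2}.$$
The inner product is at most $2D$. Integrating over $0\le s\le2D$,
$$\mathbb E\langle Y,\zeta_i-\xi\rangle\le\sqrt{DL/2}+\sqrt{\pi D}+2\sqrt D\le5\sqrt{DL}.$$
Together with (8), this forces $N\ge\sqrt{D/L}/30$, a contradiction. ∎

### A.6 Proof of Theorem 2

The assumptions give $\ell\ge\max(1,\log p)$ and $\delta/\varepsilon\le e^{-\ell}$. If $\ell<p$, then also $\delta>\varepsilon e^{-\ell-1}$. When $\ell=p$, we use the $\varepsilon$-DP mechanisms for the upper bounds.

#### A.6.1 Upper bounds

*Total variation.* Each coordinate of $y$ has sensitivity at most $2\gamma$. The Laplace mechanism, the Gaussian mechanism and Lemma 1(a) give the first row.

*Model-agnostic, GDP.* Step 3 of Algorithm 1 is 1-DP in the draws, so Theorem 3(a) gives $\mu$-GDP. The squared error is at most $1/m+8p^2/m^2$.

*Model-agnostic, $\ell<p$.* Step 3 is $1/(2\sqrt\ell)$-GDP in the draws. By Lemma 1(a), it is $(1,\delta_0)$-DP with $\delta_0=e^{-\ell}/8$. Since $\log(1+1/\delta_0)\le4\ell$, Theorem 3(b) gives $(\varepsilon,\varepsilon e^{-\ell}/4)$-DP, and hence $(\varepsilon,\delta)$-DP. The squared error is at most $1/m+16p\ell/m^2$. In this case and the previous one, $m=0$ occurs only when the stated rate has order 1.

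*Model-agnostic, pure DP.* Apply Theorem 4 to the space of all laws on $[-1,1]^p$, with $d=\lceil H/\gamma\rceil$ and $y$ the mean. Passing from a posterior to the law of $z$ cannot increase $H$, so the resulting mechanism is private in every admissible model. For $h=\langle g,z\rangle$,
$$\int h\,(Q-P)=2\int h\sqrt P\,(\sqrt Q-\sqrt P)+\int h\,(\sqrt Q-\sqrt P)^2\le2H\|h\|_{L^2(P)}+H^2\|g\|_1 .$$
We may therefore take $\alpha=2\sqrt p\,\gamma$ and $\beta=p\gamma^2$.

*Unrestricted, pure DP.* If $\sqrt p\,\gamma>\varepsilon/6$, output 0. Otherwise Theorem 5 lets us apply Theorem 4 with $\alpha\lesssim\sqrt p\,\gamma$ and $\beta=0$.

#### A.6.2 Lower bounds: terms linear in $\gamma$

By Lemma 1(b), the outputs at inputs $k$ steps apart satisfy (1), for every $D\le p$, in either of these settings:
$$\begin{aligned}
&(\varepsilon,\delta)\text{-DP},\ \ell\ge16:&&L=\ell,&&k=\lfloor\ell/(8\varepsilon)\rfloor;\\
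&\mu\text{-GDP},\ p\ge16:&&L\in\{4,p\},&&k=\lfloor\sqrt L/(2\mu)\rfloor.
\end{aligned}\tag{9}$$

Let $\theta$ be uniform on $\{\pm1\}^D$. Let records lie in $\{\pm1\}^D\cup\{0\}$, with
$$f(a\mid\theta)\propto\exp\big(\gamma\langle a,\theta\rangle/\sqrt D\big).$$
The normalizing constant does not depend on $\theta$. The posterior is a product law with means $\tanh(s_j)$, where $s_j=\gamma\sum_ix_{ij}/\sqrt D$.

Since $(\log\cosh)''\le1$, the affinity $\int\sqrt{PQ}$ of neighboring posteriors is at least $\exp(-\sum_j(s_j-s_j')^2/8)\ge e^{-\gamma^2/2}$. Thus both sensitivities are at most $\gamma$.

Let $z$ repeat each coordinate of $\theta$ exactly $\lfloor p/D\rfloor$ times, padded with zeros. Averaging the copies turns an estimate of $y$ into an estimate of the posterior mean of $\theta$. The per-coordinate error grows by a factor of at most $\sqrt2$.

First take $D=1$, with $n=\lfloor1/\varepsilon\rfloor$ or $n=\lfloor1/\mu\rfloor$. By Lemma 1(b), the outputs on the all-ones and all-zeros datasets have total variation at most $0.9$. The targets differ by $\tanh(n\gamma)$. The two-point bound gives error $\gtrsim\min(1,\gamma/\varepsilon)$ or $\gtrsim\min(1,\gamma/\mu)$.

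This settles all cases excluded from (9), because $p<e^{16}$ in those cases.

Next, under DP with $\ell\ge16$, take $D=L=\ell$ and $n=k$, so that $N=1$. Compare $k$ copies of $\zeta_1$ with the all-zeros dataset. After rescaling the output, Lemma 6 gives
$$\text{error}\gtrsim\tanh(k\gamma/\sqrt\ell)\gtrsim\min(1,\sqrt\ell\,\gamma/\varepsilon).$$
This proves the terms linear in $\gamma$ for $R_H$, and hence for $R_H^{\rm ag}$.

#### A.6.3 Turning weights into a likelihood

The remaining constructions specify a finite $\Theta$ and finitely many weights $r_a:\Theta\to[0,1]$, including $r_0\equiv1$. The intended posterior is proportional to the prior times $\prod_ir_{x_i}$. Suppose it is defined for every dataset and has sensitivity strictly below $\gamma$.

Add a symbol $*$, and for small $\eta>0$ define
$$f(a\mid\theta)=\eta\,r_a(\theta),\qquad f(*\mid\theta)=1-\eta\sum_ar_a(\theta).$$
This is a likelihood, and datasets without $*$ have exactly the intended posteriors. As $\eta\to0$, every other posterior converges to the one obtained by replacing $*$ with $0$. There are finitely many datasets, so the sensitivity is at most $\gamma$ for small $\eta$.

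#### A.6.4 Lower bounds for model-agnostic mechanisms

Let $\Theta=\{0\}\cup\{\pm1\}^p$ and $z(\theta)=\theta$. For $w:\Theta\to[0,\infty)$ with $w(0)=1$, let $P_w$ be the law proportional to $w$.

*Claim.* If $\|\sqrt w-\sqrt{w'}\|<\gamma$, then for every $n$ there is a model with Hellinger sensitivity at most $\gamma$ in which $P_w$ and $P_{w'}$ are neighboring posteriors.

To prove this, take the prior proportional to $v=\max(w,w')$. Use the weights $r_0=1$, $r_1=w/v$ and $r_2=w'/v$, with $0/0=1$. The datasets $(1,0,\dots,0)$ and $(2,0,\dots,0)$ give the two required posteriors.

At each $\theta$, every $vr_a$ equals $w$ or $w'$, and all weights are at most 1. So substituting a record in any dataset changes $\sqrt{v\prod_ir_{x_i}}$ by at most $\|\sqrt w-\sqrt{w'}\|$ in norm. These vectors equal 1 at $\theta=0$. Normalizing them is therefore projection onto the unit ball, which is a contraction. Section A.6.3 completes the proof of the claim.

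A model-agnostic mechanism must thus treat every such pair as neighbors. Its error guarantee also applies at every $P_w$.

Take $D=p$, with $k,L$ from (9) and $N$ from Lemma 6. Put
$$t=\min(1/N,\ k^2\gamma^2/2),\qquad w=\mathbb 1_{\{0\}}+t\sum_{i=1}^N\mathbb 1_{\{\zeta_i\}} .$$
Deleting the $i$th summand changes $\sqrt w$ by at most $\sqrt t<k\gamma$. Interpolating $\sqrt w$ linearly performs this deletion in $k$ neighbor steps. The resulting law does not depend on $\zeta_i$.

The mean of $P_w$ is $Nt\,\bar\zeta/(1+Nt)$. By Lemma 6, the error is at least
$$Nt/12\gtrsim\min(1,Nk^2\gamma^2).$$
Under DP, $Nk^2\gtrsim\sqrt p\,\ell^{3/2}/\varepsilon^2$. Under GDP with $L=p$, $Nk^2\gtrsim p/\mu^2$. This completes the second row.

#### A.6.5 Lower bounds within a single model

Keep $D=p$ and choose $k,L,N$ in the same way. Let $\Omega=[N]\times[k]\times\{\pm1\}^p$ and $n=|\Omega|$. Under the prior, $\theta\subseteq\Omega$ contains each element independently with probability $\tau\le1/(2Nk)$. Use the weights $r_0=1$ and $r_\omega(\theta)=\mathbb 1\{\omega\notin\theta\}$ for $\omega\in\Omega$.

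The posterior excludes the elements listed in the dataset and includes each other element independently with probability $\tau$. One substitution changes at most two of these independent factors. Neighboring posteriors therefore satisfy $\mathrm{TV}\le2\tau$ and $H^2\le2\tau$.

If $\theta$ has exactly one element, let $z(\theta)$ be that element's sign vector. Otherwise let $z(\theta)=0$.

Index the records by $\Omega$. Given $\zeta$, place $0$ at each position $(i,j,\zeta_i)$, and place $\omega$ at every other position $\omega$. Then
$$y=Nk\tau\,(1-\tau)^{Nk-1}\,\bar\zeta,\qquad(1-\tau)^{Nk-1}\ge\tfrac12 .$$
Replace each of the $k$ zeros with first index $i$ by its own position label. This takes $k$ steps and gives a dataset that does not depend on $\zeta_i$. By Lemma 6, every private mechanism has error at least $Nk\tau/12$.

Under DP, $Nk\gtrsim\sqrt{p\ell}/\varepsilon$. Under GDP with $L=4$, $Nk\gtrsim\sqrt p/\mu$. Choosing $\tau=\min\{1/(2Nk),\gamma/3\}$ proves the lower bounds for $R_{\rm TV}$. Choosing $\tau=\min\{1/(2Nk),\gamma^2/3\}$ proves the remaining terms for $R_H$. Section A.6.3 supplies the likelihood in both cases. ∎

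### A.7 Proof of Corollary 7

(b) Use the draws of Algorithm 1, and let $\hat F_j$ be their empirical CDFs. For each $j$, select a bin by the exponential mechanism with budget $\varepsilon_0$ and utility
$$-m\,\mathrm{dist}\big(q,[\hat F_j(t-1),\hat F_j(t)]\big),$$
following Smith (2011). This utility has sensitivity 1 and maximum 0. The selected bin therefore has root mean square empirical rank error $\lesssim\log B/(m\varepsilon_0)$.

Massart (1990) gives $\Pr(\sup_t|\hat F_j(t)-F_j(t)|>s)\le2e^{-2ms^2}$. So the true rank error is $\lesssim m^{-1/2}+\log B/(m\varepsilon_0)$.

With $\varepsilon_0=1/p$, the $p$ selections are jointly 1-DP in the draws. With $\varepsilon_0=1/(C\sqrt{p\ell})$, advanced composition makes them $(1,e^{-\ell}/8)$-DP. Theorem 3 now applies as in Section A.6.1.

(a) For the bounds not covered by (b), run $p$ binary searches in parallel for $T=\lceil\log_2B\rceil$ rounds. Each round releases one CDF value per parameter, using the corresponding mechanism of Section A.6.1. Give each round a $1/T$ share of the pure DP or GDP budget. For $R_{\rm TV}$ with $\ell<p$, use the GDP budget supplied by Lemma 1(a).

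Each search maintains two endpoints whose estimated CDF values bracket $q$. The final rank error for parameter $j$ is thus at most the largest of its $T$ estimation errors. Taking this maximum costs at most a factor $\sqrt T$ in root mean square. For $R_H$ under pure DP, the total factor is $T^{3/2}$.

(c) Put $c=\min(q,1-q)$. Augment any model with coordinates $\vartheta_1,\dots,\vartheta_p$, drawn given $\theta$ and independently of the data. Let $\vartheta_j$ be:

- $-1$, with probability $q-c$;
- $+1$, with probability $1-q-c$;
- uniform on $[-1,1]$, with probability $c$;
- a random sign with mean $z_j(\theta)$, with probability $c$.

Both sensitivities are unchanged, and the posterior law of $\vartheta$ is determined by that of $z$. On $[-1,1)$, the posterior CDF of $\vartheta_j$ at $s$ is $q+c(s-y_j)/2$.

With $B$ equal bins, the rank error of a bin is $c/2$ times its distance from $y_j$. The bin's midpoint therefore estimates $y_j$ to within $2/c$ times the rank error, plus $1/B$. Minkowski's inequality gives the claim. ∎
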